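# Exact rates of subexponential ergodicity for nonlinear autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a class of higher-order nonlinear autoregressions converges to stationarity. The models are close to a unit root process when the series is large and essentially unrestricted otherwise. Meitz and Saikkonen (2022) proved that they are ergodic at a rate $e^{kn^{\gamma}}$ with a small, unspecified $k>0$. We give an explicit formula for the best $k$, in total variation and in a whole scale of weighted norms, and prove matching lower bounds. The same constant governs the $\alpha$- and $\beta$-mixing coefficients. It is determined by a single large error, by the error variance, or by an interaction of the two that slows convergence more than either does alone. The upper bounds need weaker assumptions on the dynamics than before. As a by-product, we close the gaps in the moment conditions for polynomial ergodicity.

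**JEL classification:** C22

**Keywords:** Nonlinear autoregression, subexponential ergodicity, exact convergence rate, mixing coefficients, large deviations.

## 1 Introduction

Limit theory for a nonlinear time series model usually starts from a bound on the speed at which the underlying Markov chain forgets its initial value. Write $P^n(x;\cdot)$ for the $n$-step transition probabilities and $\pi$ for the stationary distribution. The chain is subexponentially ergodic if

$$\lim_{n\to\infty}e^{kn^{\gamma}}\|P^n(x;\cdot)-\pi\|_{TV}=0\tag{1}$$

for some $k>0$ and $\gamma\in(0,1)$. Drift conditions give such results with an explicit $\gamma$, but in general not with the best $k$. Since $k$ is in the exponent, a loss in $k$ costs a power of the entire rate.

Meitz and Saikkonen (2022), henceforth MS, proved (1) and its weighted analog for higher-order autoregressions with unit root behavior far from the origin. In their Theorem 2(i), both $k$ and the weight involve unspecified small constants. Our aim is to find the optimal constants.

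A first-order example shows what kind of answer emerges. Let

$$y_t=\Bigl(1-\frac{r}{1+|y_{t-1}|^{\rho}}\Bigr)y_{t-1}+\varepsilon_t,\qquad r>0,\quad 0<\rho<2.\tag{2}$$

Suppose the errors are IID and symmetric, with a positive continuous density, variance $\sigma^2$, and $\ln\Pr(\varepsilon_1>v)\sim-\beta_*v^{\kappa_0}$. Put $\kappa=\kappa_0\wedge(2-\rho)$ and assume $\gamma=\kappa/\rho<1$. We show that, for almost every $x$,

$$\|P^n(x;\cdot)-\pi\|_{TV}=\exp\{-(K_0+o(1))n^{\gamma}\}$$

with an explicit $K_0$. There are three cases.

- If $\kappa_0<2-\rho$, then $K_0=\beta_*(\rho r)^\gamma$ and the variance is irrelevant.
- If $\kappa_0>2-\rho$, then $K_0$ depends on the errors only through $\sigma^2$.
- If $\kappa_0=2-\rho$, then $K_0$ is given by an incomplete beta integral. It is strictly below both preceding values when $\beta_*<2r/(\kappa\sigma^2)$, and it no longer depends on $\beta_*$ beyond this threshold.

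For first-order models, subexponential upper bounds are due to Douc, Fort, Moulines, and Soulier (2004) and Klokov and Veretennikov (2005). Klokov (2007) gave lower bounds on mixing rates in particular models. General lower bounds were developed by Brešar and Mijatović (2024) in continuous time and by Brešar, Mijatović, and Roberts (2025) in discrete time. The latter paper leaves the detailed treatment of rates faster than polynomial to future work. As far as we know, none of these papers identifies $K_0$, even for model (2).

The closest exact results concern other processes. DeBlassie and Smits (2007) found the logarithmic tail constant of an exit time of Brownian motion with a power law drift. Defaveri, Barkai, and Kessler (2023) derived the relaxation constant of the corresponding Langevin diffusion by a WKB calculation, and our $K_0$ in the second case agrees with their formula (12). For random walks with constant drift, passage times under Weibull tails were studied by Denisov and Shneer (2013). For sums of independent variables, the competition between one large summand and many small ones goes back to Nagaev (1969). Our chains need not be reversible, monotone, or Feller, and $\pi$ is not known explicitly.

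Section 2 collects the Markov chain facts we use, and Section 3 presents the model. The results are in Section 4, examples in Section 5, and concluding remarks in Section 6. The Appendix contains the proofs.

As for notation, $\wedge$ and $\vee$ stand for minimum and maximum, $|\cdot|$ for the Euclidean norm, and $\mathrm{Leb}$ for Lebesgue measure. A subscript on $E$ or $\Pr$ gives the initial state or distribution, and $E[Y;A]=E[Y\mathbf 1_A]$.

## 2 Markov chains and subgeometric ergodicity

Let $X_t$ be a Markov chain on $\mathbb R^p$, and write $P^nF(x)=E_x[F(X_n)]$. For $f\ge1$ and a signed measure $\mu$, set

$$\|\mu\|_f=\sup_{|F|\le f}|\mu(F)|=\int f\,d|\mu|.$$

The choice $f\equiv1$ gives $\|\mu\|_{TV}$. The chain is $(f,r)$-ergodic if $\pi(f)<\infty$ and $r(n)\|P^n(x;\cdot)-\pi\|_f\to0$ for $\pi$-almost all $x$.

Suppose the chain is $\psi$-irreducible and aperiodic, $C$ is a small set, $V\ge1$ is finite and bounded on $C$, and $B<\infty$. The following facts are known.

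**(D1)** If $PV\le V-f+B\mathbf 1_C$ with $f\ge1$, there is a unique stationary distribution $\pi$, and $\pi(f)<\infty$ (Meyn and Tweedie, 2009, Thm 14.0.1).

**(D2)** If $PV\le V-c_0V^{\alpha}+B\mathbf 1_C$ with $c_0>0$ and $0<\alpha<1$, the chain is $(V^{1-\delta(1-\alpha)},n^{\delta-1})$-ergodic for $1\le\delta\le1/(1-\alpha)$ (Jarner and Roberts, 2002).

**(D3)** If $PV\le V-\phi(V)+B\mathbf 1_C$ with $\phi(v)=c_0(v+v_0)[\ln(v+v_0)]^{1-1/\gamma}$ increasing and concave, the chain is $(V^\delta,e^{kn^\gamma})$-ergodic for $0\le\delta<1$ and $0<k<(1-\delta)(c_0/\gamma)^\gamma$ (Douc et al., 2004; see Theorem 1 of MS).

We use (D3) only for comparison.

For the stationary chain, $\alpha(n)$ is the supremum of $|\Pr(A\cap A')-\Pr(A)\Pr(A')|$ over $A\in\sigma(X_t,\,t\le0)$ and $A'\in\sigma(X_t,\,t\ge n)$. It is related to the $\beta$-mixing coefficient by

$$\alpha(n)\le\beta(n)=\tfrac12\int\|P^n(x;\cdot)-\pi\|_{TV}\,\pi(dx);\tag{3}$$

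see Bradley (2007).

## 3 Model and assumptions

For $x\in\mathbb R^p$, let $u(x)=x_1-\pi_1x_2-\dots-\pi_{p-1}x_p$ and $z(x)=(x_2,\dots,x_p)$. With $\mathbf y_t=(y_t,\dots,y_{t-p+1})$ and $u_t=u(\mathbf y_t)$, the model of MS is

$$u_t=\bar g(\mathbf y_{t-1})+\varepsilon_t,\qquad t=1,2,\dots\tag{4}$$

The choice $\bar g=u$ would give a linear autoregression with a unit root. Throughout, the roots of $1-\pi_1w-\dots-\pi_{p-1}w^{p-1}$ lie outside the unit circle.

Let $\Pi_1$ be the companion matrix of this polynomial and $\iota=(1,0,\dots,0)$. Then $z(\mathbf y_t)=\Pi_1z(\mathbf y_{t-1})+u_{t-1}\iota$. As in MS, take a vector norm $\|\cdot\|_*$ whose induced matrix norm satisfies $\|\Pi_1\|_*<1$. Fix any $\lambda>0$ with $\eta=\|\Pi_1\|_*+\lambda\|\iota\|_*<1$, and define a norm on $\mathbb R^p$ by

$$\|x\|=|u(x)|\vee\lambda\|z(x)\|_*.$$

The lagged values then satisfy

$$\lambda\|z(\mathbf y_t)\|_*\le\eta\|\mathbf y_{t-1}\|.\tag{5}$$

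When $p=1$, set $\|x\|=|x|$ and $\eta=1/2$, and drop $z$.

**Assumption 1.** *The function $\bar g$ is measurable and locally bounded. For some $r>0$ and $0<\rho\le2$, we have $|\bar g(x)|\le T(\|x\|)$ for all large $\|x\|$, where*

$$T(R)=R-(r+o(1))R^{1-\rho}\quad\text{as }R\to\infty.$$

This is weaker than what MS require. They assume $\bar g(x)=g(u(x))+o(|x|^{1-d})$, where $g$ is locally bounded and $|g(u)|\le|u|-r|u|^{1-\rho}$ for large $|u|$. The function $R-rR^{1-\rho}$ eventually increases to infinity, so our assumption follows whenever $d\ge\rho$. Their subexponential result needs $d=\rho/\kappa>\rho$, with $\kappa$ as below. It also needs $|g(u)|\to\infty$.

**Assumption 2.** *The errors are IID and independent of $\mathbf y_0$, and have a density bounded away from zero on compact sets. In addition, one of the following holds.*

*(a) $E[\varepsilon_1]=0$, $E[\varepsilon_1^2]=\sigma^2$, and $E[e^{s|\varepsilon_1|^\kappa}]<\infty$ for all $s<\beta_0$. Here $0<\kappa<\rho$, $\kappa\le2-\rho$, and $\beta_0\in(0,\infty]$, with $\beta_0$ finite if $\kappa<2-\rho$.*

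*(b) $E[|\varepsilon_1|^{s_0}]<\infty$ for some $s_0>\rho$, and $E[\varepsilon_1]=0$ if $\rho\ge1$.*

Part (a) covers every case of Theorem 2(i) of MS, with $\kappa$ equal to their $b_3$. It forces $\kappa<1$ and $\rho<2$. Gaussian errors with $1<\rho<2$ correspond to $\kappa=2-\rho$ and $\beta_0=\infty$.

These assumptions also admit geometrically ergodic models. For lower bounds we must therefore require that $r$ and, where it matters, $\beta_0$ are attained. It suffices that this happens in one tail.

**Assumption 3.** *(i) $\bar g(x)\ge\|x\|-(r+o(1))\|x\|^{1-\rho}$ as $\|x\|\to\infty$ within the cone $\{x:u(x)=\|x\|\}$.*

*(ii) If $\kappa<2-\rho$ or $\beta_0<2r/(\kappa\sigma^2)$, then $\ln\Pr(\varepsilon_1>v)\ge-(\beta_0+o(1))v^\kappa$ as $v\to\infty$.*

The left tail can be used instead by replacing $y_t$ with $-y_t$.

## 4 Results

### 4.1 Subexponential case

Let $\chi=1$ if $\kappa=2-\rho$ and $\chi=0$ otherwise. Define

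$$\gamma=\frac\kappa\rho,\qquad q=\frac\gamma{1-\gamma},\qquad V_s(x)=e^{s\|x\|^\kappa},\qquad c(s)=\kappa rs-\tfrac12\chi\kappa^2\sigma^2s^2.$$

Set $\bar b=\beta_0$ if $\chi=0$, and $\bar b=\beta_0\wedge\{2r/(\kappa\sigma^2)\}$ if $\chi=1$. Then $c>0$ on $(0,\bar b)$. For $0\le b<a\le\bar b$, put

$$K(b,a)=\frac1{\gamma^\gamma(1-\gamma)^{1-\gamma}}\Bigl(\int_b^ac(s)^q\,ds\Bigr)^{1-\gamma},\qquad K_b=K(b,\bar b).\tag{6}$$

**Theorem 1.** *Under Assumptions 1 and 2(a), the chain $\mathbf y_t$ has a unique stationary distribution $\pi$, and $\pi(V_s)<\infty$ for $s<\bar b$. If $0\le b<a<\bar b$ and $0<k<K(b,a)$, there is an $M<\infty$ such that*

$$\|P^n(x;\cdot)-\pi\|_{V_b}\le MV_a(x)e^{-kn^\gamma}\qquad\text{for all }x\in\mathbb R^p,\ n\ge0.$$

*In particular, $\mathbf y_t$ is $(V_b,e^{kn^\gamma})$-ergodic for every $0\le b<\bar b$ and $0<k<K_b$.*

The next theorem shows that none of these thresholds can be raised.

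**Theorem 2.** *Suppose Assumptions 1, 2(a), and 3 hold, and let $0\le b<\bar b$.*

*(i) For $\pi$-almost every $x$ (equivalently, Lebesgue-almost every $x$),*

$$\lim_{n\to\infty}n^{-\gamma}\ln\|P^n(x;\cdot)-\pi\|_{V_b}=-K_b.$$

*(ii) For every $a\in(b,\bar b)$,*

$$\lim_{n\to\infty}n^{-\gamma}\ln\sup_x\frac{\|P^n(x;\cdot)-\pi\|_{V_b}}{V_a(x)}=-K(b,a).$$

*(iii) The mixing coefficients of the stationary chain satisfy*

$$\lim_{n\to\infty}n^{-\gamma}\ln\alpha(n)=\lim_{n\to\infty}n^{-\gamma}\ln\beta(n)=-K_0.$$

*(iv) $\lim_{R\to\infty}R^{-\kappa}\ln\pi(\|x\|\ge R)=-\bar b$. Hence $\pi(V_s)=\infty$ for $s>\bar b$.*

The limits do not depend on $p$, on $\pi_1,\dots,\pi_{p-1}$, or on the dynamics in any bounded region. Part (iii) also holds for the scalar process $y_t$, whose mixing coefficients differ only by a shift of $p-1$ lags. Part (iv) shows that the range of weights is sharp. For one-dimensional chains, finer results on stationary tails are available in Denisov, Korshunov, and Wachtel (2016).

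Evaluating (6), with the substitution $w=\kappa\sigma^2s/r$ when $\chi=1$, gives the following.

**Corollary to Theorem 2.** *If $\kappa<2-\rho$, the optimal constant is*

$$K_b=(\rho r)^\gamma\bigl(\beta_0^{1/(1-\gamma)}-b^{1/(1-\gamma)}\bigr)^{1-\gamma}.\tag{7}$$

*If $\kappa=2-\rho$ and $\theta=\kappa\sigma^2\beta_0/r$, it is*

$$K_b=\frac{r^{2/\rho}}{2\gamma\sigma^2}\Bigl(\frac1{\rho-1}\int_{\kappa\sigma^2b/r}^{\theta\wedge2}[w(2-w)]^q\,dw\Bigr)^{1-\gamma}.\tag{8}$$

The lower bounds come from an excursion of length $n$ and height of order $n^{1/\rho}$. For (7), it consists of one large error followed by a typical descent. For (8) with $b=0$, its shape depends on $\theta$. If $\theta\le1$, a large error is followed by an unusually slow descent. If $1<\theta<2$, the series keeps rising for a while after the large error. If $\theta\ge2$, no large error is used.

The weight $V^\delta$ of MS is, up to constant factors, our $V_{\delta b_1}$ with $\lambda=(b_2/b_1)^{1/\kappa}$, where $b_1,b_2$ are their small constants. Optimizing these constants in (D3) does not give Theorem 1. Indeed, Lemma 1 below and (D3), applied to one function $V_s$, yield

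$$k<(1-b/s)\,\gamma^{-\gamma}c(s)^\gamma s^{1-\gamma}.\tag{9}$$

When $\chi=0$, the supremum of (9) over $s$ is $(\rho r)^\gamma(\beta_0-b)$, which is smaller than (7) for every $b\in(0,\bar b)$. When $\chi=1$, there is a loss even in total variation; see Section 5.2.

Our proof instead lets $s$ decrease from $a$ to $b$ during the $n$ periods, at a speed adapted to $c(s)$. Sequences of drift functions go back to Tuominen and Tweedie (1994). The coupling step adapts the weighted contraction argument of Hairer and Mattingly (2011).

### 4.2 Polynomial case

The norm of Section 3 also gives a short treatment of errors with finitely many moments.

**Theorem 3.** *Suppose Assumptions 1 and 2(b) hold. If $\rho=2$, suppose also that $2r>(s_0-1)E[\varepsilon_1^2]$. Then $\mathbf y_t$ is $(1+\|x\|^{s_0-\delta\rho},n^{\delta-1})$-ergodic for every $\delta\in[1,s_0/\rho]$.*

Theorem 3 of MS, which builds on Fort and Moulines (2003), excludes $s_0\in(\rho,2)\cup(2,4)$ when $\rho\ge1$. Meitz and Saikkonen (2023) covered $2<s_0<4$ when $\rho<2$ and $\bar g$ depends only on $u$. Our theorem removes the remaining restrictions. Once (5) is available, its proof is a classical moment computation in the manner of Lamperti (1963).

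## 5 Illustrative examples

Call the errors *of Weibull type* $(\kappa_0,\beta_*)$ if they have mean zero, satisfy the first sentence of Assumption 2, and

$$\ln\Pr(\varepsilon_1>v)\sim\ln\Pr(\varepsilon_1<-v)\sim-\beta_*v^{\kappa_0}\quad\text{as }v\to\infty.$$

Gaussian errors are included, with $\kappa_0=2$.

**Proposition 1.** *Let $0<\rho<2$ and $\bar g(x)=g(u(x))+g_1(x)$, with $g$ and $g_1$ measurable and locally bounded. Suppose $g_1(x)=o(|x|^{1-\rho})$ and, for some $r_\pm>0$,*

$$g(u)=u\mp(r_\pm+o(1))|u|^{1-\rho}\quad\text{as }u\to\pm\infty.$$

*Let the errors be of Weibull type with $\kappa=\kappa_0\wedge(2-\rho)<\rho$. Then the conclusions of Theorems 1 and 2 hold with $r=r_+\wedge r_-$, and with $\beta_0=\beta_*$ if $\kappa_0\le2-\rho$ and $\beta_0=\infty$ otherwise.*

### 5.1 Example with an LSTAR intercept

Consider $u_t=u_{t-1}+\nu(u_{t-1})+\varepsilon_t$. As in Section 5.1 of MS, the intercept $\nu(u)$ moves logistically from $\nu_2>0$ at $-\infty$ to $\nu_1<0$ at $+\infty$. Here $\rho=1$. For Weibull type errors with $\kappa_0<1$,

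$$\ln\beta(n)\sim-\beta_*(|\nu_1|\wedge\nu_2)^{\kappa_0}\,n^{\kappa_0}.$$

The location and steepness of the transition do not affect this limit.

### 5.2 Example with an ESTAR slope

Consider

$$u_t-\nu=S(u_{t-1})(u_{t-1}-\nu)+g_1(\mathbf y_{t-1})+\varepsilon_t.$$

Here $S=1-r/h$ or $S=e^{-r/h}$, with $h$ positive and continuous and $h(u)\sim|u|^\rho$. Proposition 1 allows any locally bounded $g_1(x)=o(|x|^{1-\rho})$. When $\rho<1$ this term may be unbounded, whereas Theorem 2(i) of MS needs it to vanish at infinity.

Take $\rho=3/2$ and $\kappa_0\ge1/2$. Then $\gamma=1/3$, and (8) with $\vartheta=\theta\wedge2$ becomes

$$K_0=\frac{3r^{4/3}}{2\sigma^2}\Bigl[\arccos(1-\vartheta)-(1-\vartheta)\sqrt{\vartheta(2-\vartheta)}\Bigr]^{2/3}.$$

For Gaussian errors, $K_0\approx3.22\,r^{4/3}/\sigma^2$. The best value in (9), attained at $s=3r/\sigma^2$, is only about $2.16\,r^{4/3}/\sigma^2$. For the models in the left and right columns of Figure 2 of MS, we obtain $K_0\approx1.03$ and $K_0\approx3.68$.

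## 6 Conclusions

We have found the exact logarithmic rates of convergence and mixing for subexponentially ergodic autoregressions of any order. We have also found the exact trade-off between the rate, the norm, and the size of the initial value.

Some questions remain. We do not identify the factors of smaller order than $e^{-K_bn^\gamma}$. Assumption 3 can fail when the weaker drift and the heavier error tail lie on opposite sides, and then we have only upper bounds. We have not treated the geometric case or conditional heteroskedasticity.

## Appendix

Let $C_R=\{x:\|x\|\le R\}$ and $\tau_D=\inf\{t\ge0:\mathbf y_t\in D\}$. The letter $M$ denotes a finite constant that may change from line to line but does not depend on $n$, $t$, $x$, or $D$.

We begin with two facts that need no moment conditions. Given $\mathbf y_0=x$, the density of $\mathbf y_p$ is a product of $p$ values of the error density. Their arguments stay in a compact set when $x$ and $\mathbf y_p$ lie in $C_R$. Thus, for some $\delta_R>0$,

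$$P^p(x;D)\ge\delta_R\,\mathrm{Leb}(D),\qquad x\in C_R,\ D\subset C_R.\tag{A.1}$$

Hence the chain is Lebesgue irreducible and aperiodic, and compact sets are small. Since $P^p(x;\cdot)$ has a positive density, any stationary distribution is equivalent to Lebesgue measure.

Next let $\mathbf y_0=x$ with $R=\|x\|$ large, and write $T=T(R)$. Put $\xi=\varepsilon_1$ if $\bar g(x)\ge0$ and $\xi=-\varepsilon_1$ otherwise. Then $|u_1|=\bigl||\bar g(x)|+\xi\bigr|\le(T+\xi)\vee|\xi|$. By (5),

$$\|\mathbf y_1\|\le(T+\xi)\vee|\xi|\vee\eta R.\tag{A.2}$$

Assumptions 1 and 2(a) are in force in Sections A.1 and A.2.

### A.1 Upper bounds

**Lemma 1.** *Let $0<b<a<\bar b$ and $\epsilon\in(0,1)$. The function $PV_a$ is locally bounded, and there is an $R_0>0$ such that*

$$PV_s(x)\le V_s(x)\exp\{-(1-\epsilon)c(s)\|x\|^{\kappa-\rho}\},\qquad s\in[b,a],\ \|x\|\ge R_0.$$

**Proof.** Local boundedness follows from (5), subadditivity of $w\mapsto w^\kappa$, and $a<\beta_0$.

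Put $Z=((T+\xi)\vee0)^\kappa-T^\kappa$. Concavity of $w\mapsto w^\kappa$ gives

$$|Z|\le|\xi|^\kappa\wedge T^{\kappa-1}|\xi|,\qquad Z\le\kappa T^{\kappa-1}(\xi+\xi^2/T).$$

(When $\xi<-T$, the last bound is positive and $Z$ is negative.) As $T\sim R$, we have $E[Z]\le\kappa\sigma^2T^{\kappa-2}=o(R^{2\kappa-2})$.

For either choice of sign in $\xi$, we have $T^{1-\kappa}Z\to\kappa\xi$ as $R\to\infty$. Dominated convergence, with majorant $\xi^2e^{a|\xi|^\kappa}$, gives $T^{2-2\kappa}E[Z^2e^{a|Z|}]\to\kappa^2\sigma^2$. Since $e^w\le1+w+\frac12w^2e^{|w|}$,

$$\ln E[e^{sZ}]\le\bigl(\tfrac12\kappa^2\sigma^2s^2+o(1)\bigr)R^{2\kappa-2}.$$

Here and below, remainders are uniform in $s\in[b,a]$. Also $T^\kappa=R^\kappa-(\kappa r+o(1))R^{\kappa-\rho}$, and $2\kappa-2\le\kappa-\rho$ with equality exactly when $\chi=1$. By (A.2),

$$\frac{PV_s(x)}{V_s(x)}\le e^{s(T^\kappa-R^\kappa)}E[e^{sZ}]+Me^{-b(1-\eta^\kappa)R^\kappa}\le1-(c(s)+o(1))R^{\kappa-\rho}.$$

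The lemma follows because $c$ is bounded away from zero on $[b,a]$. ∎

Let $0\le s'<s<\bar b$. Lemma 1 implies $PV_s\le V_s-V_{s'}+M\mathbf 1_C$ for a compact set $C$. By (D1), $\pi$ exists, is unique, and satisfies $\pi(V_{s'})<\infty$. Moreover $P^jV_s\le V_s+jM$, so every signed measure $\mu$ satisfies

$$\|\mu P^j\|_{V_s}\le(1+jM)\|\mu\|_{V_s}.\tag{A.3}$$

Given $0<b<a<\bar b$, let $I=\int_b^ac(w)^q\,dw$ and define $s:[0,1]\to[b,a]$ by

$$\int_{s(t)}^ac(w)^q\,dw=tI.\tag{A.4}$$

Thus $s(0)=a$, $s(1)=b$, and $\dot s=-I/c(s)^q$.

**Lemma 2.** *Let $0<k<K(b,a)$, $\omega=kn^{\gamma-1}$, and $W_t=V_{s(t/n)}$. There are a constant $B$ and a function $U\ge0$, both independent of $n$, such that $U(x)\to\infty$ as $\|x\|\to\infty$ and, for all large $n$,*

$$e^{p\omega}P^pW_{t+p}\le W_t-U+B,\qquad0\le t\le n-p.$$

**Proof.** Choose $\epsilon\in(0,1/2)$ with $(1-\epsilon)(1-2\epsilon)^\gamma K(b,a)\ge k$. Write $s_1=s((t+1)/n)$ and $\Delta=s(t/n)-s_1$. By the mean value theorem and uniform continuity,

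$$\Delta^{1-\gamma}c(s_1)^\gamma\ge(1-\epsilon)(I/n)^{1-\gamma}$$

for large $n$, uniformly in $t<n$. For $R=\|x\|\ge R_0$, Lemma 1 gives

$$PW_{t+1}(x)\le W_t(x)\exp\{-\Delta R^\kappa-(1-\epsilon)c(s_1)R^{\kappa-\rho}\}.$$

Now apply the weighted arithmetic-geometric mean inequality. The powers of $R$ cancel because $\kappa(1-\gamma)+(\kappa-\rho)\gamma=0$, and we obtain

$$\Delta R^\kappa+(1-2\epsilon)c(s_1)R^{\kappa-\rho}\ge\Bigl(\frac\Delta{1-\gamma}\Bigr)^{1-\gamma}\Bigl(\frac{(1-2\epsilon)c(s_1)}\gamma\Bigr)^\gamma\ge\omega.$$

Let $c_1=\min_{[b,a]}c$, and set

$$U(x)=V_b(x)\bigl(1-e^{-\epsilon c_1\|x\|^{\kappa-\rho}}\bigr)\mathbf 1\{\|x\|\ge R_0\},\qquad B_1=e^k\sup_{C_{R_0}}PV_a.$$

Then $e^\omega PW_{t+1}\le W_t-U+B_1$ everywhere. Iterating $p$ times and using $U\ge0$ proves the claim with $B=pe^{pk}B_1$. ∎

**Proof of Theorem 1.** Since $V_0\le V_b$ and $K$ is continuous, we may assume $b>0$. Let $n$ be a large multiple of $p$ and set $A=1/(e^{p\omega}-1)$. Then $e^{p\omega}A=A+1$ and $A\sim n^{1-\gamma}/(pk)$. Fix $R_1$ such that $U\ge2B+1$ outside $C_{R_1}$, and define

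$$d_t(x,x')=A+W_t(x)+W_t(x').$$

**Step 1: Contraction over $p$ periods.** Suppose $|F(x)-F(x')|\le d_{t+p}(x,x')$ for all $x,x'$. Let $(Y,Y')$ be a maximal coupling of $P^p(x;\cdot)$ and $P^p(x';\cdot)$. By Lemma 2,

$$\begin{aligned}e^{p\omega}|P^pF(x)-P^pF(x')|&\le(A+1)\Pr(Y\ne Y')+e^{p\omega}\{P^pW_{t+p}(x)+P^pW_{t+p}(x')\}\\&\le d_t(x,x')+2B+1-A\Pr(Y=Y')-U(x)-U(x').\end{aligned}$$

If $x$ or $x'$ lies outside $C_{R_1}$, then $U(x)+U(x')\ge2B+1$. Otherwise (A.1) gives $A\Pr(Y=Y')\ge A\delta_{R_1}\mathrm{Leb}(C_{R_1})\ge2B+1$ for large $n$. In both cases the last line is at most $d_t(x,x')$.

**Step 2: Iteration.** If $|F|\le V_b=W_n$, then $|F(x)-F(x')|\le d_n(x,x')$. Applying Step 1 a total of $n/p$ times gives

$$|P^nF(x)-P^nF(x')|\le e^{-kn^\gamma}\{A+V_a(x)+V_a(x')\}.$$

Integrate over $x'$ with respect to $\pi$. Since $k<K(b,a)$ was arbitrary, the polynomial factor $A$ can be absorbed into the exponential. Inequality (A.3) extends the bound to all $n$. ∎

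**Lemma 3.** *Let $0<a<\bar b$, $0<k<K(0,a)$, and $R>0$. There is an $M$ such that*

$$\Pr\nolimits_x(\tau_D\ge n)\le MV_a(x)e^{-kn^\gamma}$$

*for all $x$, all $n\ge1$, and all Borel sets $D\subset C_R$ with $\mathrm{Leb}(D)\ge Mn^{\gamma-1}$.*

**Proof.** Choose $b>0$ with $k<K(b,a)$, and use the preceding notation with $R_1\ge R$. Let $n$ be a large multiple of $p$. If $M$ is large enough, (A.1) gives $AP^p(x;D)\ge B+1$ on $C_{R_1}$. Hence, for every $x$,

$$e^{p\omega}E_x[A+W_{t+p}(\mathbf y_p);\,\mathbf y_p\notin D]\le A+1-AP^p(x;D)+W_t(x)-U(x)+B\le A+W_t(x).$$

Iteration yields $e^{kn^\gamma}A\Pr_x(\tau_D>n)\le A+V_a(x)$, where $A\ge1$. For general $n$, use the largest multiple of $p$ below $n$ and enlarge $M$. ∎

### A.2 Lower bounds

Assumption 3 is now also in force. Let $G(R)=\{x:u(x)=\|x\|\ge R\}$. The next lemma adapts the usual change-of-measure argument of large deviation theory.

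**Lemma 4.** *Let $\psi:[0,1]\to(0,\infty)$ be continuously differentiable, and put*

$$v=\dot\psi+r\psi^{1-\rho},\qquad J=\frac1{2\sigma^2}\int_0^1v(t)^2\,dt,\qquad\ell=n^{1/\rho}.$$

*Suppose $\chi=1$ or $v\equiv0$, and let $0<\epsilon<\frac12\min\psi$. For all large $n$ and all $x\in G(\psi(0)\ell)$,*

$$\Pr\nolimits_x\bigl(\mathbf y_t\in G((\psi(t/n)-\epsilon)\ell)\text{ for }0\le t\le n\bigr)\ge e^{-(J+\epsilon)n^\gamma}.$$

**Proof.** Put $m_t=v(t/n)\ell/n$ and $S_t=\sum_{j=1}^t(\varepsilon_j-m_j)$. For a small $\delta>0$, let $\mathcal E_n=\{\max_{t\le n}|S_t|\le\delta\ell\}$.

**Step 1: The event $\mathcal E_n$ implies the event in the lemma.** Let $H(w)=w-(r+\delta)w^{1-\rho}$. Define $w_0=\psi(0)\ell$, $w_t=H(w_{t-1})+\varepsilon_t$, and $e_t=w_t/\ell-\psi(t/n)$. As long as $|e_j|\le\epsilon$ for all $j<t$, the recursion is well defined and

$$\frac{w_t}\ell=\psi(0)+\frac1n\sum_{j=0}^{t-1}\Bigl[v\Bigl(\frac{j+1}n\Bigr)-(r+\delta)\Bigl(\frac{w_j}\ell\Bigr)^{1-\rho}\Bigr]+\frac{S_t}\ell.$$

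Compare this with the Riemann sums for $\dot\psi=v-r\psi^{1-\rho}$. The map $w\mapsto w^{1-\rho}$ is Lipschitz on $[\frac12\min\psi,2\max\psi]$, so on $\mathcal E_n$

$$|e_t|\le M\delta+o(1)+\frac Mn\sum_{j<t}|e_j|,$$

with $M$ independent of $\delta$. By Gronwall's inequality and induction, $|e_t|\le(M\delta+o(1))e^M\le\epsilon$ for all $t\le n$, provided $\delta$ is small and $n$ is large.

We claim that $\mathbf y_t\in G(w_t)$ on $\mathcal E_n$. This holds at $t=0$. Suppose it holds at $t-1$. Assumption 3(i) and the eventual monotonicity of $H$ give

$$u_t\ge H(u_{t-1})+\varepsilon_t\ge w_t.$$

Furthermore, $|\varepsilon_t|\le3\delta\ell$ and $u_{t-1}\ge\frac12\ell\min\psi$. For small $\delta$ and large $n$, it follows that $u_t\ge\eta u_{t-1}=\eta\|\mathbf y_{t-1}\|$. By (5), $\|\mathbf y_t\|=u_t$, which proves the claim.

**Step 2: The probability of $\mathcal E_n$.** If $v\equiv0$, Kolmogorov's inequality gives $\Pr(\mathcal E_n)\to1$, since $n/\ell^2\to0$.

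Otherwise $\chi=1$. Then $\rho>1$, $\max_t|m_t|\to0$, and $\ell^2/n=n^\gamma$. By truncating, centering, and rescaling the identity function, choose a bounded function $\zeta$ with

$$E[\zeta(\varepsilon_1)]=0,\qquad E[\varepsilon_1\zeta(\varepsilon_1)]=1,\qquad E[\zeta(\varepsilon_1)^2]\le(1+\delta)/\sigma^2.$$

For large $n$, let $Q$ have density $\prod_{t\le n}(1+m_t\zeta(\varepsilon_t))$ with respect to the original measure. Under $Q$ the errors are independent, with means $m_t$ and variances at most $2\sigma^2$. Kolmogorov's inequality gives $Q(\mathcal E_n)\to1$.

Since $(1+w)\ln(1+w)=w+\frac12w^2+O(|w|^3)$, the relative entropy $\mathcal H$ of $Q$ is at most $((1+\delta)J+o(1))n^\gamma$. Restricting both measures to $\{\mathcal E_n,\mathcal E_n^c\}$ does not increase relative entropy, so

$$\mathcal H\ge-Q(\mathcal E_n)\ln\Pr(\mathcal E_n)-\ln2.$$

Taking $\delta J<\epsilon$ completes the proof. ∎

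**Lemma 5.** $\liminf_{R\to\infty}R^{-\kappa}\ln\pi(G(R))\ge-\bar b$.

**Proof.** First suppose $\chi=0$ or $\beta_0<2r/(\kappa\sigma^2)$, so that $\bar b=\beta_0$. For $R\ge1$, stationarity and (5) give

$$\pi(G(R))\ge\pi(C_1)\Pr\Bigl(\varepsilon_1\ge R+\sup_{C_1}|\bar g|\Bigr).$$

The claim follows from Assumption 3(ii).

Otherwise $\chi=1$ and $\bar b=2r/(\kappa\sigma^2)$. Take $\psi(t)=(1+\rho rt)^{1/\rho}$. Then $v=2\dot\psi=2r\psi^{1-\rho}$ and $J=\bar b(\psi(1)^\kappa-1)$. Fix $h\in(1,\psi(1))$ and a small $\epsilon>0$. Stationarity and Lemma 4 with $n=\lfloor R^\rho\rfloor$ give, for large $R$,

$$\pi(G(hR))\ge\pi(G(R))\,e^{-(J+\epsilon)R^\kappa}.$$

Every $G(R)$ has positive $\pi$-measure. Iterating and summing a geometric series therefore gives

$$\ln\pi(G(R))\ge-M-\frac{J+\epsilon}{h^\kappa-1}R^\kappa.$$

Let $\epsilon\downarrow0$ and $h\uparrow\psi(1)$. ∎

**Lemma 6.** *Let $0<b<a<\bar b$ and $R,\epsilon>0$. Put $\psi_0=\{c(a)^{1+q}/(qI)\}^{1/\rho}$, with $I$ as in (A.4). For all large $n$,*

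$$E_x[V_b(\mathbf y_n);\,\tau_{C_R}>n]\ge e^{(a\psi_0^\kappa-K(b,a)-\epsilon)n^\gamma}\qquad\text{for all }x\in G(\psi_0n^{1/\rho}),\tag{A.5}$$

$$E_\pi[V_b(\mathbf y_n);\,\tau_{C_R}>n]\ge e^{-(K_b+\epsilon)n^\gamma}.\tag{A.6}$$

**Proof.** With $s=s(t)$ from (A.4), define $\psi^\rho=c(s)^{1+q}/(qI)$. Differentiation gives $\frac d{dt}\psi^\rho=-c'(s)/\gamma$, that is,

$$\dot\psi=(-r+\chi\kappa\sigma^2s)\psi^{1-\rho}.$$

Lemma 4 thus applies with $v=\chi\kappa\sigma^2s\psi^{1-\rho}$. Using $(1+q)\gamma=q$, we find

$$-\dot s\psi^\kappa+c(s)\psi^{\kappa-\rho}=q^{-\gamma}I^{1-\gamma}+(qI)^{1-\gamma}=K(b,a).$$

Since $2-2\rho=\kappa-\rho$ when $\chi=1$,

$$\frac d{dt}(s\psi^\kappa)=\dot s\psi^\kappa-c(s)\psi^{\kappa-\rho}+\tfrac12\chi\kappa^2\sigma^2s^2\psi^{\kappa-\rho}=-K(b,a)+\frac{v^2}{2\sigma^2}.$$

Integration gives $b\psi(1)^\kappa-J=a\psi_0^\kappa-K(b,a)$. For large $n$, the paths in Lemma 4 avoid $C_R$. That lemma, with a sufficiently small tolerance, therefore proves (A.5).

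By (A.5) and Lemma 5,

$$\liminf_{n\to\infty}n^{-\gamma}\ln E_\pi[V_b(\mathbf y_n);\,\tau_{C_R}>n]\ge-K(b,a)-(\bar b-a)\psi_0^\kappa.$$

As $a\uparrow\bar b$, the number $\psi_0$ stays bounded. This proves (A.6). ∎

**Proof of Theorem 2.** The upper bounds in (i)–(iii) follow from Theorem 1 and (3). Part (iv) follows from Markov's inequality and Lemma 5. It remains to prove the lower bounds in (i)–(iii).

In Steps 1–4, fix $b\in(0,\bar b)$, so that $K_b<K_0$. Put

$$F=V_b-\pi(V_b),\qquad\Delta_n(x)=\|P^n(x;\cdot)-\pi\|_{V_b}.$$

Note that $|P^nF|\le\Delta_n$.

**Step 1: A first-entrance decomposition.** Fix $R>0$, $\delta\in(0,1)$, and $\epsilon\in(0,K_b)$ with $2\epsilon<\delta(K_0-K_b)$. We claim that, for all large $m$ and all Borel sets $D\subset C_R$ with $\mathrm{Leb}(D)\ge m^{-(1-\gamma)/2}$,

$$\bigl|E_\pi[F(\mathbf y_m);\,\tau_D\le\delta m]\bigr|\ge\tfrac12e^{-(K_b+\epsilon)m^\gamma}.\tag{A.7}$$

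Since $E_\pi[F(\mathbf y_m)]=0$, the Markov property gives

$$\begin{aligned}-E_\pi[F(\mathbf y_m);\,\tau_D\le\delta m]={}&E_\pi[V_b(\mathbf y_m);\,\tau_D>m]-\pi(V_b)\Pr\nolimits_\pi(\tau_D>m)\\&+\sum_{\delta m<j\le m}E_\pi[P^{m-j}F(\mathbf y_j);\,\tau_D=j].\end{aligned}$$

By (A.6), the first term on the right is at least $e^{-(K_b+\epsilon)m^\gamma}$.

For the other terms, use Lemma 3 and Theorem 1 with $a$ close to $\bar b$. Lemma 3 applies at every $j>\delta m$ once $m$ is large. In absolute value, the second term is at most $Me^{-(K_0-\epsilon)m^\gamma}$, and the $j$th summand is at most

$$M\exp\{-(K_0-\epsilon)j^\gamma-(K_b-\epsilon)(m-j)^\gamma\}\le M\exp\{-[K_b+\delta(K_0-K_b)-\epsilon]m^\gamma\}.$$

The last inequality uses $w^\gamma\ge w$ on $[0,1]$. By the choice of $\epsilon$, these terms together are $o(e^{-(K_b+\epsilon)m^\gamma})$, uniformly in $D$. This proves (A.7).

**Step 2: Part (i) for $b>0$.** Let $k>K_b$. Choose $\delta$ and $\epsilon$ as in Step 1 with $(K_b+\epsilon)(1-\delta)^{-\gamma}<k$. Put $m=\lceil n/(1-\delta)\rceil$ and

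$$D_n=\{x\in C_R:\Delta_n(x)\le e^{-kn^\gamma}\}.$$

On $\{\tau_{D_n}\le\delta m\}$ we have $m-\tau_{D_n}\ge n$. By the Markov property and (A.3), the left side of (A.7) with $D=D_n$ is at most $(1+mM)e^{-kn^\gamma}$. For large $n$, this is smaller than the right side. Hence $\mathrm{Leb}(D_n)<n^{-(1-\gamma)/2}$ for all large $n$.

Take $n_j=j^N$ with an integer $N>2/(1-\gamma)$. By the Borel–Cantelli lemma, almost every $x\in C_R$ belongs to only finitely many $D_{n_j}$. For $n_{j-1}<n\le n_j$, inequality (A.3) gives $\Delta_n(x)\ge\Delta_{n_j}(x)/(1+n_jM)$. Since $n_j/n_{j-1}\to1$,

$$\liminf_{n\to\infty}n^{-\gamma}\ln\Delta_n(x)\ge-k$$

for almost every $x\in C_R$. Let $k\downarrow K_b$ and $R\uparrow\infty$ along sequences.

**Step 3: Part (ii) for $b>0$.** Choose $k$ with $K(b,a)<k<K(0,a)\wedge K_b$. Let $x_n=(\psi_0n^{1/\rho},0,\dots,0)$, so that $V_a(x_n)=e^{a\psi_0^\kappa n^\gamma}$. Decompose $P^nF(x_n)$ according to the value of $\tau=\tau_{C_1}$.

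For the fixed set $C_1$, the bound in Lemma 3 holds at all times after enlarging $M$. Combining it with Theorem 1 and $j^\gamma+(n-j)^\gamma\ge n^\gamma$ gives

$$P^nF(x_n)\ge E_{x_n}[V_b(\mathbf y_n);\,\tau>n]-M(n+1)V_a(x_n)e^{-kn^\gamma}.$$

By (A.5), $\Delta_n(x_n)/V_a(x_n)\ge\frac12e^{-(K(b,a)+\epsilon)n^\gamma}$ for every small $\epsilon>0$ and all large $n$.

**Step 4: Part (iii).** Take $D=C_1$ and $m=\lceil n/(1-\delta)\rceil$ in (A.7). The expectation there is the covariance of $\mathbf 1\{\tau_D\le\delta m\}$ and $V_b(\mathbf y_m)$, and these variables are at least $n$ periods apart.

Write $V_b=\int_0^\infty\mathbf 1\{V_b>w\}\,dw$ and fix $a\in(b,\bar b)$. In absolute value, the covariance is at most

$$\int_0^\infty\bigl(\alpha(n)\wedge\pi(V_a)w^{-a/b}\bigr)\,dw\le M\alpha(n)^{1-b/a}.$$

Therefore

$$\liminf_{n\to\infty}n^{-\gamma}\ln\alpha(n)\ge-\frac{K_b+\epsilon}{(1-\delta)^\gamma(1-b/a)}.$$

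Let $\epsilon$, $\delta$, and $b$ tend to zero in this order, and use (3).

**Step 5: Parts (i) and (ii) for $b=0$.** Let $\mu=P^n(x;\cdot)-\pi$ with $n\ge1$, and let $0<b'<a<\bar b$. By (A.3), $\|\mu\|_{V_a}\le MnV_a(x)$. Hölder's inequality gives

$$\frac{\|\mu\|_{V_{b'}}}{V_a(x)}\le\Bigl(\frac{\|\mu\|_{TV}}{V_a(x)}\Bigr)^{1-b'/a}(Mn)^{b'/a}.$$

Apply Steps 2 and 3 with $b'$, and let $b'\downarrow0$ along a sequence. Continuity of $K$ completes the proof. ∎

### A.3 Remaining proofs

**Proof of Theorem 3.** Write $s=s_0$. For large $R$, the maximum in (A.2) equals $T+\xi$ when $|\xi|\le(1-\eta)R/3$, and it is at most $M|\xi|$ otherwise. Hence $E_x[\|\mathbf y_1\|^s]\le E[|T+\xi|^s]+M$. Moreover,

$$E[|T+\xi|^s]-T^s\le\begin{cases}M,&s\le1,\\ sT^{s-1}E[\xi]+M,&1<s\le2,\\ sT^{s-1}E[\xi]+\bigl(\frac12s(s-1)E[\xi^2]+o(1)\bigr)T^{s-2},&s>2.\end{cases}$$

The first bound follows from subadditivity. The second follows from the $(s-1)$-Hölder continuity of the derivative of $|w|^s$. The third follows from Taylor's formula and dominated convergence.

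The term involving $E[\xi]$ vanishes if $\rho\ge1$ and is $o(R^{s-\rho})$ if $\rho<1$. Also $T^s=R^s-(sr+o(1))R^{s-\rho}$, and $s>\rho$. With the extra condition for $\rho=2$, we obtain $E_x[\|\mathbf y_1\|^s]\le R^s-c_0R^{s-\rho}$ for some $c_0>0$ and all large $R$. The left side is locally bounded in $x$. Thus (D2) applies with $V=1+\|x\|^s$ and $\alpha=1-\rho/s$. ∎

**Proof of Proposition 1.** Replacing $y_t$ with $-y_t$ if necessary, assume $r=r_+\le r_-$. Assumption 1 follows from the argument given after its statement, with $r+o(1)$ in place of $r$. On the cone $\{u(x)=\|x\|\}$, equivalence of norms gives $g_1(x)=o(u(x)^{1-\rho})$, so Assumption 3(i) holds. The tail condition on the errors gives Assumptions 2(a) and 3(ii). ∎
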